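# The price of a fast index: memory and regret in stochastic bandits with heavy and super heavy symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index computed by a stochastic optimization method keeps a few numbers and discards the rewards. We determine what this costs in stochastic bandits with symmetric unimodal noise and no moment assumptions. For every such noise law and every memory budget, we find the minimax regret up to logarithmic factors. With $m$ bits, the difficulty of a gap $\Delta$ is governed by the Hellinger distance between two shifts of the noise density *after its peak is flattened on* $[-\Delta/m,\Delta/m]$. The matching algorithm needs no knowledge of the noise when it is a Gaussian scale mixture.

For an arbitrary unknown law, a version with a constant number of counters pulls an arm $\tilde O(n^{4/3})$ times, where $n$ is the sample size needed to detect the arm's gap when the law is known. The exponent $4/3$ is optimal for subpolynomial memory. Monotone indices, including those based on clipped SGD, have exponent at least $2$. For two arms with contaminated Cauchy noise, the minimax regret with $m$ bits is $\tilde\Theta(\max\{(T/m)^{1/3},T^{1/4}\})$, while every monotone index suffers $\Omega(\sqrt T)$.

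## 1. Introduction

We study the stochastic multi-armed bandit (MAB) problem with $K$ arms and horizon $T\ge K\ge2$. A pull of arm $i$ returns $\mu_i+\xi$, where the noise $\xi$ is symmetric and may have no expectation. If $N_i(T)$ counts the pulls of arm $i$, the regret is
$$R_T=\sum_{i=1}^K\Delta_i\,\mathbb E N_i(T),\qquad \Delta_i=\max_j\mu_j-\mu_i .$$

Under a moment bound of order less than two, regret of order $\sqrt T$ is in general impossible [2]. Dorn, Katrutsa, Latypov and Pudovikov [1] use symmetry to avoid this barrier with a cheap index. Their template has three steps:

- attach to each arm an optimization problem solved by $\mu_i$;
- run a stochastic method on it, discarding each reward after use;
- play the arm whose iterate plus error bound is largest.

For clipped SGD they report regret $O(\log T\sqrt{KT\log T})$. They argue that computation should count alongside samples, and they ask for methods better suited to the template, including nontrivial zero-order ones.

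This raises a question about the template itself: **how good can an index be if it does not keep the data?** The rate $\sqrt{KT}$ does not settle it, since many symmetric laws allow far smaller regret. We answer the question for each symmetric unimodal law separately.

### 1.1 Related works

Symmetric noise in bandits is also exploited in [3, 4, 5]. Those guarantees depend on a moment or tail parameter, and their worst-case rates are at best of order $\sqrt T$.

The Hellinger benchmark for estimation goes back to Le Cam and to Donoho and Liu [6]. The closest statistical work is that of Compton and Valiant [7]. They nearly attain the benchmark for known unimodal noise and for unknown mixtures of a few symmetric log-concave laws. They also show that it is unattainable for unknown symmetric unimodal noise, and for known noise that is merely symmetric. Wang and Gao [8] give an instance-optimal estimator for symmetric log-concave noise. These estimators store the sample. We borrow the comparison of mirrored intervals from [7] and its predecessor [9]. Smoothed densities appear in the finite-sample theory of [10], with a radius set by the sample size rather than by memory.

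For bounded rewards, a constant number of words gives nearly optimal regret [11], and we use a restarting scheme similar to theirs. Streaming bandit lower bounds such as [12] limit the number of stored arms and passes. For a scalar Gaussian mean, logarithmically many bits suffice [13]. Our polynomial trade-off appears already with two arms.

Our lower bound builds on the needle problem of data streams. Lemma 11 is a version of the theorem of Lovett and Zhang [14] for general measures. Planting one needle in each of a random family of intervals is their idea, and adding up the Hellinger contributions of the intervals follows Jayram [15]. We include a full proof.

### 1.2 Contributions

**Assumption 1.** Each $\mu_i$ lies in $[-1,1]$. Rewards are independent, and the noise of arm $i$ has a fixed even density $\rho_i$ that is nonincreasing on $(0,\infty)$.

The range of $\mu_i$ normalizes the known radius used in [1]. Unimodality is an additional assumption, and the moment condition of [1] is dropped. Assumption 1 covers all *Gaussian scale mixtures*, that is, centered Gaussians with a random positive variance. These include the Cauchy, Student, Laplace and symmetric stable laws.

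Write $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. For a noise density $\rho$, put
$$h(D)=H^2\big(\rho,\rho(\cdot-D)\big),\qquad n(D)=1/h(D),\qquad q(D)=\mathbb P(|\xi|\le D/2).$$
Up to constants, $n(D)$ is the sample size needed to distinguish two given centers at distance $D$, with $\rho$ known and memory unlimited.

1. **The minimax regret for every law and memory budget** (Theorem 9). Up to logarithmic factors, it equals $\sup_D D\min\{T,Kn_m(D)\}$ for $m$ bits. Here $n_m(D)$ is $n(D)$ computed for the flattened density.
2. **A zero-order index for unknown noise** (Corollary 7). It uses a constant number of counters and $\tilde O(n(\Delta_i)^{4/3})$ pulls of arm $i$. Its main ingredient is a search for the point where the density crosses a random level.
3. **Sharp separations** (Theorem 10), summarized below without logarithms.

| Policies | Pulls of a suboptimal arm, worst case over the noise | Regret in the example of Section 3 |
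|---|---|---|
| Monotone indices | at least $n^2$ | at least $T^{1/2}$ |
| Polylogarithmic memory, noise known or unknown | $n^{4/3}$ | $T^{1/3}$ |
| $m$ bits, noise known or a Gaussian scale mixture | $\max\{n,(n^2/m)^{2/3}\}$ | $\max\{(T/m)^{1/3},T^{1/4}\}$ |

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We set $L=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$.

## 2. UCB via zero-order cutting methods

### 2.1 Bounded memory and flattened noise

**Definition 2.** A *$b$-bit policy* has one of $2^b$ states between rounds. Its arm is a randomized function of the round and the state. Its next state is a randomized function of the round, the state, the arm and the exact reward. A known noise density is part of the program and occupies no memory.

**Definition 3.** Let $m$ be a power of two with $8\le m\le T$, and let $\ell=D/m$. The density $\rho^\ell$ is obtained by replacing $\rho$ on $[-\ell,\ell]$ by its average there. Put
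$$h_m(D)=H^2\big(\rho^\ell,\rho^\ell(\cdot-D)\big),\qquad n_m(D)=1/h_m(D).$$

**Proposition 4.** With all functions evaluated at the same $D$,
$$n_m\le C\min\{q^{-2},\ n+qn^2/m\}\le C\max\{n,(n^2/m)^{2/3}\}.$$

See Appendix A for the proof.

### 2.2 Cut and Cut-UCB algorithms

A *test* consists of a probe $\theta$ and a weight $w:[0,\infty)\to[0,1]$. Over the samples that arrive after its start, it accumulates
$$\Sigma=\sum w(|X-\theta|)\operatorname{sign}(X-\theta),\qquad \hat V=\sum w(|X-\theta|)^2 .$$
It *fires* when $|\Sigma|>\sqrt{2L\hat V}$.

If $w$ is the indicator of an interval, we call that interval a *window*. A window test compares two values of a quasi-convex objective $x\mapsto\mathbb P(|X-x|>r)$, which is minimized at $\mu$. In this sense the method is of order zero.

The method **Cut** maintains an interval, initially $[-1,1]$. In a *stage* with interval length $D$, it runs the following at both trisection points:

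- the sign test $w\equiv1$;
- the *central tests*, whose windows are the dyadic subintervals of $[0,8D)$ of length at least $2D/m$;
- one of the three modules below.

All tests see the same samples. The first test to fire ends the stage. If its $\Sigma$ is positive, the left third of the interval is removed. Otherwise the right third is removed. The lengths are therefore $D_s=2(2/3)^s$, and the method stops when $D_s\le1/T$.

To define the modules, let $r=2D$ and, for $j\ge1$, let
$$C_j=[jr,(j+1)r),\qquad W_j=[(j-1)r,(j+3)r).$$

**Known module.** Put $s_j=\sqrt{2r\rho(jr)}$ and $c_j=\lfloor T(s_j-s_{j+1})/s_j\rfloor/T$, with $c_j=0$ if $s_j=0$. Run the single test $w=\frac14\sum_jc_j\mathbf 1_{W_j}$.

**Scale module.** Test the windows $[3\cdot2^kD,\,6\cdot2^kD)$ for $0\le k\le\log_2T$.

**Search module.** Here $m=8$. Put $s_j=\sqrt{\mathbb P(|X-\theta|\in C_j)}$. An estimate $\hat s_j$ is the square root of an empirical frequency from fresh samples. Run the following epoch for $M=1,4,16,\dots$

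1. Estimate $s_1$ from $LM$ samples, and set $\bar s=\hat s_1+M^{-1/2}$.
2. For each $\gamma\in\{1,\frac12,\dots,M^{-1/2}\}$, perform $LM\gamma^2$ trials, one after another. A trial has three steps.
   - Draw a level $y$ uniformly from $\gamma\mathbb Z\cap[0,\bar s]$.
   - Bisect the integers, starting from $(j_0,j_1)=(1,T)$, until $j_1=j_0+1$. At a midpoint $j$, estimate $s_j$ from $L/\gamma^2$ samples. Set $j_0=j$ if $\hat s_j\ge y$, and $j_1=j$ otherwise.
   - Test the window $W_{j_0}$ on $5000L/\gamma^2$ samples.

Only the first module uses $\rho$. Every stored number has $O(L)$ bits. With the three modules, Cut therefore uses $O(mL)$, $O((m+L)L)$ and $O(L)$ bits, respectively. With the search module it needs $O(1)$ arithmetic operations per sample.

**Algorithm Cut-UCB.** Keep one interval per arm. Choose the arm with the largest right endpoint, run one stage on it, and repeat. If the chosen interval has length at most $1/T$, play that arm until the end.

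Arms change only between stages, so all arms share one set of counters. The intervals take $O(KL)$ further bits. The next variant avoids storing them.

**Algorithm Cut-Sweep.** Keep the largest left endpoint $z$ found so far, initially $-1$, together with its arm. In sweep $k=1,2,\dots$, restart Cut on each arm in turn. Leave an arm after $k$ stages, or as soon as its right endpoint is below $z$. After the first sweep with $D_k\le1/T$, play the recorded arm until the end.

### 2.3 Convergence of Cut

**Theorem 5.** With probability at least $1-T^{-2}$, the following holds during the first $T$ samples. The interval contains $\mu$, and each stage of length $D$ uses at most $\tau(D)$ samples, where:

(a) $\tau(D)=CL^2n_m(D)$ with the known module;

(b) $\tau(D)=CL^2n_m(D)$ with the scale module, if $\rho$ is a Gaussian scale mixture;

(c) $\tau(D)=C\min\{L/q(D)^2,\ L^4q(D)n(D)^2\}\le CL^3n(D)^{4/3}$ with the search module.

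Appendix B contains the proof. Thus Cut plays the role of a bounding method in the template of [1]. It also reports its own error bound, so no convergence rate has to be supplied.

### 2.4 Convergence of Cut-UCB

A subscript $i$ refers to $\rho_i$. Sums over $s$ run over the $O(L)$ stages.

**Theorem 6.** With probability at least $1-1/T$, every arm with $\Delta_i>1/T$ satisfies
$$N_i(T)\le\sum_{s:D_s\ge\Delta_i}\tau_i(D_s)\quad\text{for Cut-UCB},$$
$$N_i(T)\le CL\sum_{s:D_s\ge\Delta_i/2}\tau_i(D_s)\quad\text{for Cut-Sweep}.$$

**Corollary 7.** Under Assumption 1 alone, Cut-UCB with the search module has
$$R_T\le3+CL^4\sum_{i:\Delta_i>0}\Delta_i\,n_i(\Delta_i)^{4/3}.$$
The same policy also has the following guarantees.

(a) If $\mathbb P(|\xi|\le\sigma)\ge\frac12$ for every arm, then $R_T=O(\sigma\sqrt{KT\log T}+K\log^2T)$.

(b) If every $\rho_i$ is bounded and has a jump at a positive point, then $R_T=O(K\log^4T)$. The constant depends on the densities but not on the gaps.

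Both statements are proved in Appendix C. Part (b) applies, for instance, to a mixture of a uniform and a Cauchy law, which has no expectation.

### 2.5 Lower bound and minimax regret

In this subsection all arms have the same known density $\rho$.

**Theorem 8.** For every $\rho$ as in Assumption 1, every $m$, every $D\in(0,2]$ and every $b$-bit policy, there is an instance whose nonzero gaps lie in $[D/2,D]$ and on which
$$R_T\ge\frac{c\,D\min\{T,Kn_m(D)\}}{L\,(L+b/m)} .$$

Let $\mathcal R(b)$ be the minimax regret of $b$-bit policies over $\mu\in[-1,1]^K$, and put
$$\Phi_m=\sup_{0<D\le2}D\min\{T,Kn_m(D)\}.$$

**Theorem 9 (main theorem).** There is an absolute constant $C_1$ such that, for every $\rho$ as in Assumption 1 and all $K,T,m$,
$$c\,\Phi_m/L^2\le\mathcal R(C_1mL)\le CL^4\,\Phi_m .$$
For Gaussian scale mixtures, a single policy with $O((m+L)L)$ bits attains the upper bound without knowing $\rho$.

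The proofs are in Appendices D and E.

## 3. Contaminated Gaussian and Cauchy MAB

Let $f$ be the standard Gaussian or Cauchy density. Take $K=2$ and
$$\rho(x)=(1-\varepsilon)f(x)+\varepsilon\,Tf(Tx),\qquad\varepsilon=T^{-1/2}.$$
A small, unlabeled fraction of the rewards is almost exact.

Call an index policy *monotone* if each arm's index depends on that arm's rewards only, and is nondecreasing in each of them. Dependence on time, on the arm's pull count and on internal randomness is allowed. So are batches of a fixed size. Ties are broken in a fixed order.

The class includes indices that add a deterministic bonus to a median of means or to a convex M-estimator of location. It also includes Clipped-SGD-UCB [1]. Indeed, for $\gamma\le1$ the update $x-\gamma\,\mathrm{clip}(x-Y,\lambda)$ is nondecreasing in $x$ and $Y$, and the smoothed median of means $Y$ is nondecreasing in the rewards.

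**Theorem 10.** Let $T$ be sufficiently large. Then $n(\Delta)\asymp\sqrt T$ for $10/T\le\Delta\le T^{-1/4}$, and the following hold.

(a) $\Phi_m\asymp\max\{(T/m)^{1/3},T^{1/4}\}$.

(b) Every $b$-bit policy has an instance with a gap $\Delta$ in this range on which, with $n=n(\Delta)$,
$$R_T\ge\frac{c\,\Delta\max\{n,(n^2/m)^{2/3}\}}{L(L+b/m)}.$$

(c) Every monotone index policy has an instance with gap $\Delta=T^{-1/2}$ on which $R_T\ge c\sqrt T\asymp\Delta\,n(\Delta)^2$.

Appendix F gives the proof. Taking $m=8$ and $b=T^{o(1)}$ in (b) shows that the exponent $4/3$ in Corollary 7 cannot be lowered, even when the noise is known.

## 4. Conclusion and future work

For known symmetric unimodal noise, bounded memory hides the shape of the peak below the scale $\Delta/m$. Up to logarithms, this accounts for its whole effect on minimax regret. A constant number of counters costs the exponent $4/3$ in the worst case, and this exponent is attained without knowing the noise.

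We have not optimized the logarithmic factors. For unknown noise outside the Gaussian scale mixtures, the exact trade-off at intermediate memory remains open.

## References

1. Y. Dorn, A. Katrutsa, I. Latypov, A. Pudovikov. Fast UCB-type algorithms for stochastic bandits with heavy and super heavy symmetric noise. arXiv:2402.07062.
2. S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
3. H. Zhong, J. Huang, L. F. Yang, L. Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. arXiv:2110.13876.
4. N. Kornilov et al. Median clipping for zeroth-order non-smooth convex optimization and multi-armed bandit problem with heavy-tailed symmetric noise. arXiv:2402.02461.
5. A. Tamás, S. Szentpéteri, B. Cs. Csáji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.
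6. D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
7. S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
8. Q. Wang, C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
9. S. Compton, G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.
10. S. Gupta, J. C. H. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
11. D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
12. A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. arXiv:2205.00984.
13. Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
14. S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658.
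15. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

## Appendix A. Proof of Proposition 4

We use the standard bounds $H^2\le\mathrm{TV}\le\sqrt2H$ and $H^2(P^{\otimes N},Q^{\otimes N})\le NH^2(P,Q)$. Inside a minimum, a ratio with zero denominator is read as $+\infty$.

The following facts hold for any even unimodal density, and hence also for $\rho^\ell$ with $\ell$ fixed.

- The function $q$ is concave and nondecreasing, and $q(D)$ is the total variation distance to the shift by $D$. In particular $h\le q\le\sqrt{2h}$.
- The function $h$ is nondecreasing. Indeed, decomposing $\sqrt\rho$ into level sets expresses $1-h(D)$ as a mixture of overlaps of intervals whose centers are $D$ apart.
- By the triangle inequality, $h(3D)\le9h(D)$.

Put
$$B=\min\{\rho,\rho(\ell)\},\qquad p=1-\int B,\qquad\beta_0=\rho(3D/4).$$
For $|x|<\ell$ we have $\rho^\ell(x)=\rho(\ell)+p/(2\ell)\ge\beta_0+p/(2\ell)$ and $\rho^\ell(x-D)\le\beta_0$. Since $(\sqrt{\beta_0+y}-\sqrt{\beta_0})^2\ge\frac18\min\{y,y^2/\beta_0\}$, it follows that
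$$h_m\ge\tfrac1{32}\min\{p,\ p^2/(\ell\beta_0)\}.\tag{1}$$

Both $\rho$ and $\rho^\ell$ dominate $B$, so $H^2(\rho,\rho^\ell)\le p$ and $h\le2h_m+8p$. Also $\ell\beta_0\le q/m$. By (1),
$$h\le C\big(h_m+\sqrt{qh_m/m}\big),$$
which gives $n_m\le C(n+qn^2/m)$.

Flattening does not change $q(D)$, so $n_m\le2q^{-2}$. Finally,
$$\min\{q^{-2},qn^2/m\}\le(q^{-2})^{1/3}(qn^2/m)^{2/3}=(n^2/m)^{2/3}.\qquad\square$$

## Appendix B. Proof of Theorem 5

### B.1 Validity and power of the tests

For a probe $\theta$, put $a=|\theta-\mu|$. For $t\ge0$, put $u(t)=\rho(t-a)$ and $v(t)=\rho(t+a)$. These are the densities of $X$ at distance $t$ from $\theta$, on the side of $\mu$ and on the opposite side. Unimodality gives $u\ge v$. Define
$$S=\int_0^\infty w(u-v),\qquad V=\int_0^\infty w^2(u+v),\qquad J(w)=\frac{S^2}{V+S},$$
with $J=0$ if $S=0$. Condition on the past at the start of a test or an estimate, and consider its first $k$ samples.

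*Validity.* Given the distances $|X-\theta|$, the signs are independent. If $\mu\le\theta$, their means are nonpositive. Hoeffding's inequality then gives $\mathbb P(\Sigma>\sqrt{2L\hat V})\le e^{-L}$. The case $\mu\ge\theta$ is symmetric.

*Power.* By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|\Sigma|\ge kS-\sqrt{2kVL}-\tfrac43L,\qquad\hat V\le2kV+2L .$$
If $k\ge64L/J$, then $kS\ge8\sqrt{kVL}$ and $kS\ge64L$, so the test fires.

*Estimates.* The Chernoff bound and the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ give $\mathbb P(|\hat s_j-s_j|>\sqrt{L/k})\le2e^{-L}$.

There are at most $CT^3$ choices of starting time, test or estimate, and $k$. For large $C_0$, all these conclusions hold together with probability at least $1-\frac12T^{-2}$. We work on this event. In particular, no cut removes $\mu$.

### B.2 Windows

Fix a stage and write $q=q(D)$. From now on $\theta$ is the probe farther from $\mu$, so $D/6\le a\le2D/3$. Let $\phi(x)=\int_{x-a}^{x+a}\rho$. Concavity gives $q/3\le\phi(0)\le4q/3$. Hence the sign test has $J\ge q^2/18$.

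A window $I=[x,y)$ has $S=\phi(x)-\phi(y)$ and $V+S=2S+2\int_Iv$. If $v\le\beta$ on $I$, then
$$J(I)\ge\tfrac14\min\{S,\ S^2/(\beta|I|)\}.\tag{2}$$
We will also use
$$(\sqrt z-\sqrt\beta)^2\le\min\{|z-\beta|,\ (z-\beta)^2/\beta\}.\tag{3}$$

If $|I|\ge2a$, then $\phi(x)\ge2a\rho(x+a)$ and $\phi(y)\le2a\rho(y-a)$. Applying (2) and (3) with $\beta=\rho(x+a)$ gives
$$J([x,y))\ge\frac{a^2}{y-x}\Big(\sqrt{\rho(x+a)}-\sqrt{\rho(y-a)}\Big)^2.\tag{4}$$

### B.3 The central tests

Let $J^*$ be the largest value of $J$ among the central tests, and let $h_{\rm out}=\int_{6D}^\infty(\sqrt u-\sqrt v)^2$. We claim that
$$h_m(D)\le C\,(J^*\log m+h_{\rm out}),\tag{5}$$
$$h(D)\le C\,\big(J^*\log m+\sqrt{qJ^*/m}+h_{\rm out}\big).\tag{6}$$

Let $\tilde\rho$ be $\rho^\ell$ for (5) and $\rho$ for (6). Since $2a\ge D/3$ and $\ell<a$, the facts in Appendix A bound the left-hand side by
$$9H^2\big(\tilde\rho,\tilde\rho(\cdot-2a)\big)=9\int_0^{6D}\Big(\sqrt{\tilde\rho(t-a)}-\sqrt{v(t)}\Big)^2dt+9h_{\rm out}.$$
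Put $\beta=\rho(a)$, so that $v\le\beta$ everywhere. On $[0,6D]$,
$$0\le\sqrt{\tilde\rho(t-a)}-\sqrt{v(t)}\le\Big(\sqrt{\tilde\rho(t-a)}-\sqrt\beta\Big)_++\Big(\sqrt\beta-\sqrt{\rho(8D-a)}\Big).$$
By (4) for the window $[0,8D)$, the square of the last term integrates to at most $CJ^*$. It remains to bound $\int(\sqrt{\tilde\rho}-\sqrt\beta)_+^2$. Its integrand vanishes for $|x|\ge a$.

For $\lambda\in\{2\ell,4\ell,\dots,8D\}$, let $e_\lambda=\int_{|x|<\lambda/2}(\rho-\beta)_+$. The set $\{t\in(0,2a):|t-a|<\lambda/2\}$ meets at most two central windows of length $\lambda$. Since $u-v\ge(u-\beta)_+$, one of them has $S\ge e_\lambda/2$. By (2),
$$\min\{e_\lambda,\ e_\lambda^2/(\beta\lambda)\}\le16J^*.\tag{7}$$

On the shell $\lambda/2<|x|<\lambda$, monotonicity gives $(\rho-\beta)_+\le e_\lambda/\lambda$. By (3) and (7), the shell contributes at most $16J^*$. There are $O(\log m)$ shells.

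On the core $|x|<\ell$ we have $\rho^\ell-\beta=e_{2\ell}/(2\ell)$. The same argument bounds its contribution by $16J^*$, which proves (5). For $\rho$ itself, (3) and (7) bound the contribution of the core by
$$e_{2\ell}\le16J^*+4\sqrt{2\ell\beta J^*}.$$
Since $\beta\le\phi(0)/(2a)\le4q/D$, this proves (6).

### B.4 Profiles

Both sequences $(s_j)$ of Section 2.2 are nonincreasing and satisfy
$$2r\rho((j+1)r+a)\le s_j^2\le2r\rho(jr-a).$$
Write $d_j=s_j-s_{j+1}$. Then $\sum_jd_j=s_1\le2\sqrt q$. Recall that $2a\le r\le12a$.

For $t\in C_j$ with $j\ge3$, we have $u(t)\le s_{j-2}^2/(2r)$ and $v(t)\ge s_{j+2}^2/(2r)$. Hence
$$h_{\rm out}\le\tfrac12\sum_{j\ge3}(s_{j-2}-s_{j+2})^2\le8\sum_jd_j^2.\tag{8}$$
Similarly, $\rho((j-1)r+a)\ge s_j^2/(2r)$ and $\rho((j+3)r-a)\le s_{j+1}^2/(2r)$. Denote by $S_j,V_j$ the values of $S,V$ for the window $W_j$. The bounds on $\phi$ and (4) give
$$S_j\ge\tfrac ar(s_j^2-s_{j+1}^2)\ge\frac{d_js_j}{12},\qquad J(W_j)\ge\frac{d_j^2}{1152}.\tag{9}$$

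### B.5 Parts (a) and (b)

*Known module.* We have $2a\rho((j-1)r+a)\le\phi((j-1)r)\le S_j+\frac ars_j^2$. Therefore
$$V_j\le S_j+8r\rho((j-1)r+a)\le49S_j+4s_j^2.$$
Since $c_j\le d_j/s_j\le1$, inequality (9) yields $c_j^2V_j\le97c_jS_j$.

Each point lies in at most four windows, so $w^2\le\frac14\sum_jc_j^2\mathbf 1_{W_j}$. Thus $V\le97S$ for the weight $w$, and
$$J(w)\ge\frac S{98}\ge c\sum_jc_jd_js_j\ge c\Big(\sum_jd_j^2-\frac{s_1^2}T\Big).$$
By (8), $h_{\rm out}\le C(J(w)+1/T)$.

*Scale module.* For a Gaussian scale mixture, $y\mapsto\rho(\sqrt y)$ is a mixture of decreasing exponentials. It is therefore log-convex, and its square root is convex. With $g=\sqrt\rho$, this means that $|g'(x)|/x$ is nonincreasing on $(0,\infty)$.

Let $x=6\cdot2^kD$, so that $a\le x/9$. For $z\in[x-a,2x+a]$ and $y\in[x/2+a,x-a]$ we get $|g'(z)|\le5|g'(y)|$. The second interval has length at least $x/4$, and averaging over it gives
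$$|g'(z)|\le\frac{20}x\big(g(x/2+a)-g(x-a)\big).$$
Since $\sqrt{u(t)}-\sqrt{v(t)}=g(t-a)-g(t+a)$, inequality (4) yields
$$\int_x^{2x}(\sqrt u-\sqrt v)^2\le800\,J([x/2,x)).$$
These $O(L)$ intervals cover $[6D,6TD]$. The rest of the integral is at most $\phi(6TD)\le1/T$, because $\rho(z)\le1/(2z)$.

*Conclusion.* In both cases, (5) gives $h_m(D)\le C(LJ_{\max}+1/T)$, where $J_{\max}$ is the largest $J$ among the running tests. If $n_m(D)\ge cT$, the claimed $\tau(D)$ exceeds $T$ and there is nothing to prove. Otherwise $J_{\max}\ge c\,h_m(D)/L$, and some test fires within $CL^2n_m(D)$ samples.

### B.6 Part (c)

The sign test gives the bound $CL/q^2$. Write $h=h(D)$ and $n=1/h$. By (6) with $m=8$, and since $h\le q$, either $J^*\ge ch^2/q$ or $h_{\rm out}\ge\kappa:=ch$. In the first case a central test fires within $CLqn^2$ samples.

Consider the second case. We may assume $\kappa\ge32/T$, since otherwise $CL^4qn^2\ge Cn\ge T$. Take the first epoch with $M\ge C_2q/\kappa^2$, where $C_2$ is a large constant. Since $\kappa\le q$, we have $s_1\le\bar s\le3\sqrt q$ in this epoch.

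Let $\mathcal J=\{j<T:d_j\ge4M^{-1/2}\}$. The masses $s_j^2$ are nonincreasing and sum to at most one, so $s_T^2\le1/T$. Hence
$$\sum_{j\notin\mathcal J}d_j^2\le s_T^2+4M^{-1/2}s_1\le\frac1T+8\sqrt{q/M}\le\frac\kappa{16}.$$
By (8), $\sum_{\mathcal J}d_j^2\ge\kappa/16$. The Cauchy–Schwarz inequality now gives
$$\sum_{\mathcal J}d_j^3\ge\frac{(\sum_{\mathcal J}d_j^2)^2}{s_1}\ge\frac{\kappa^2}{512\sqrt q}.$$

Call a trial *successful* if, for some $j<T$,
$$d_j\ge4\gamma\qquad\text{and}\qquad s_{j+1}+\gamma<y<s_j-\gamma .$$
In a successful trial all comparisons are correct, and the bisection returns $j$. By (9), $J(W_j)\ge\gamma^2/72$, so the final test fires.

If $d_j\ge4\gamma$, the displayed interval contains at least $d_j/\gamma-3\ge d_j/(4\gamma)$ of the at most $2\bar s/\gamma$ levels. It is therefore hit with probability at least $d_j/(8\bar s)$. These intervals are disjoint for different $j$.

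For every $j\in\mathcal J$, the epoch uses some $\gamma\in(d_j/8,d_j/4]$. So the success probabilities of all its trials sum to at least
$$\sum_{j\in\mathcal J}\frac{LMd_j^2}{64}\cdot\frac{d_j}{8\bar s}\ge\frac{cLM\kappa^2}q\ge L .$$
The levels are independent given $\bar s$. The stage thus ends by this epoch, except with probability $e^{-L}$. Summed over the stages, these probabilities are below $\frac12T^{-2}$.

A trial uses $O(L^2/\gamma^2)$ samples, and there are $O(L)$ values of $\gamma$. All epochs up to this one therefore use $O(L^4M)=O(L^4qn^2)$ samples. Finally,
$$\min\{L/q^2,L^4qn^2\}\le(L/q^2)^{1/3}(L^4qn^2)^{2/3}=L^3n^{4/3}.\qquad\square$$

## Appendix C. Proofs of Theorem 6 and Corollary 7

*Theorem 6.* At most $T$ runs of Cut receive samples. The conclusion of Theorem 5 holds for all of them with probability at least $1-1/T$. Work on this event and write $\mu^*=\max_i\mu_i$.

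When Cut-UCB chooses arm $i$ with interval length $D$, its right endpoint is at least $\mu^*$ and at most $\mu_i+D$. Hence $D\ge\Delta_i$, which proves the first bound.

In Cut-Sweep we always have $z\le\mu^*$, so an optimal arm is never left early. Therefore $z\ge\mu^*-D_k$ after sweep $k$, and this also holds for $k=0$. If arm $i$ starts a stage of length $D_s$ in sweep $k+1$, then $s\le k$ and $\mu_i+D_s\ge\mu^*-D_k$. Thus $\Delta_i\le2D_s$. There are $O(L)$ sweeps, and the arm played afterwards has gap at most $1/T$. $\square$

*Corollary 7.* The failure event and the arms with $\Delta_i\le1/T$ cost at most $3$ in total. The main bound follows from Theorem 5(c) and the monotonicity of $n_i$.

In (a), concavity gives $q_i(D)\ge\frac12\min\{1,D/(2\sigma)\}$. Hence $N_i(T)\le CL(\sigma^2/\Delta_i^2+L)$. Arms with $\Delta_i\le\sigma\sqrt{KL/T}$ cost at most $\sigma\sqrt{KTL}$, and this bound on $N_i(T)$ handles the others.

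In (b), boundedness gives $q_i(D)=O(D)$. A jump at $x_0>0$ gives $h_i(D)=\Omega(D)$ for $D\le x_0$, by integrating over $(x_0,x_0+D)$. Monotonicity extends this to $D\le2$. So $\tau_i(D)=O(L^4/D)$ and $N_i(T)=O(L^4/\Delta_i)$. $\square$

## Appendix D. Proof of Theorem 8

A *$b$-bit streaming algorithm* reads samples one at a time and has at most $2^b$ states. Its transitions may be randomized and may depend on time. Its initial state is independent of the stream.

**Lemma 11 (after [14]).** Let $Q$ and $\nu_\mu$ be probability laws, where $\mu$ is random and $\mathbb E_\mu\nu_\mu\le AQ$ as measures. Let $N$ be a power of two, and put
$$\eta=Ab\,(p+Np^2\log_2N).$$
Consider the final state of a $b$-bit streaming algorithm after $N$ i.i.d. samples from $Q$, or from $(1-p)Q+p\nu_\mu$. The total variation distance between its two laws, averaged over $\mu$, is at most $2\sqrt{2\eta}+10\eta$.

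*Proof.* Generate the second stream by marking each position independently with probability $p$ and drawing the marked samples from $\nu_\mu$. Let $\mathcal I$ be the family of maximal dyadic blocks of $\{1,\dots,N\}$ that contain exactly one mark. These blocks are disjoint and cover all marks.

Moving a mark inside its block changes neither $\mathcal I$ nor the probability of the configuration. Given $\mathcal I$, the marks are therefore independent and uniform in their blocks.

A proper block $I$ belongs to $\mathcal I$ only if both it and its sibling contain a mark. This has probability at most $(p|I|)^2$. The full block belongs to $\mathcal I$ with probability at most $pN$. Summing over blocks,
$$\mathbb E\sum_{I\in\mathcal I}\frac1{|I|}\le p+Np^2\log_2N.\tag{10}$$

Fix $\mathcal I$. Let $P_I^0(\omega)$ and $P_I^\mu(\omega)$ be the laws of the state $\omega'$ after block $I$, started from state $\omega$, for the two streams. For fixed $\omega$, convexity of KL and the bound $\mathbb E_\mu\nu_\mu\le AQ$ give
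$$\mathbb E_\mu\,\mathrm{KL}\big(P_I^\mu(\omega)\,\|\,P_I^0(\omega)\big)\le\frac A{|I|}\sum_{t\in I}\mathrm I(X_t;\omega')\le\frac{Ab}{|I|}.\tag{11}$$
The mutual informations are computed under $Q$. The last step uses the independence of the samples.

Now also fix $\mu$, and record the states at all block boundaries and at the end. Below, $\mathbb E_0$ refers to the first stream. The likelihood ratio of the record is $\Lambda=\prod_I(1+Y_I)^2$, where $(1+Y_I)^2$ is the ratio of the two transition probabilities across $I$.

Let $h_I=H^2(P_I^\mu(\omega_I),P_I^0(\omega_I))$, where $\omega_I$ is the state entering $I$. Then
$$\mathbb E_0[Y_I\mid\text{past}]=-h_I,\qquad\mathbb E_0[Y_I^2\mid\text{past}]\le2h_I .$$
With $\eta'=\mathbb E_0\sum h_I$, this gives $\mathbb E_0\sum Y_I^2\le2\eta'$ and $\mathbb E_0|\sum Y_I|\le\eta'+\sqrt{2\eta'}$. Moreover,
$$(1-\Lambda)_+\le2\Big|\sum Y_I\Big|+4\sum Y_I^2 .$$
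This is trivial when $\sum Y_I^2>\frac14$. Otherwise it follows from $1-\Lambda\le-\log\Lambda$ and from $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$.

The total variation distance $\mathbb E_0(1-\Lambda)_+$ is thus at most $2\sqrt{2\eta'}+10\eta'$. Under the first stream, the law of $\omega_I$ does not depend on $\mu$. So (10), (11) and $H^2\le\mathrm{KL}$ show that the average of $\eta'$ over $\mu$ and $\mathcal I$ is at most $\eta$. Convexity of total variation and Jensen's inequality finish the proof. $\square$

Let $\pi_+$ and $\pi_-$ be the uniform laws on $[D/4,D/2]$ and $[-D/2,-D/4]$.

**Lemma 12.** Suppose a $b$-bit streaming algorithm reads $N\ge1$ samples from $\rho(\cdot-\mu)$, and
$$N(1+b/m)\log(2N)\le c\,n_m(D).$$
Then the laws of its final state under $\mu\sim\pi_+$ and $\mu\sim\pi_-$ are within $1/6$ in total variation.

*Proof.* By appending ignored samples, we may assume that $N$ is a power of two. Use $B,p,\beta_0$ from Appendix A. If $p=1$, then $\beta_0=0$, and (1) contradicts the hypothesis for small $c$. So we may put $Q=B/(1-p)$. We show that each of the two laws is within $1/12$ of the law obtained from $Q$.

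Replace $\rho(\cdot-\mu)$ by $B+(\rho-B)(\cdot-\mu)$, so that only the peak moves. Adding the same measure to two measures does not increase $H$. Truncating two densities at the same height does not increase it either. Since $B=\min\{\rho^\ell,\rho(\ell)\}$ and $|\mu|\le D$, the replacement has squared Hellinger distance at most
$$H^2(B(\cdot-\mu),B)\le H^2(\rho^\ell(\cdot-\mu),\rho^\ell)\le h_m(D).$$
Over $N$ samples it costs at most $\sqrt{2Nh_m}\le1/24$ in total variation.

If $Np\le1/24$, removing the peak costs at most another $1/24$, and we are done.

Otherwise $p>1/(24N)>32h_m$, so (1) gives $p^2/(\ell\beta_0)\le32h_m$. The new law is $(1-p)Q+p\nu_\mu$, where $\nu_\mu=(\rho-B)(\cdot-\mu)/p$. Under either prior, $\mathbb E_\mu\nu_\mu$ has density at most $4/D$. It is supported in $[-5D/8,5D/8]$, where $Q\ge\beta_0$. Lemma 11 therefore applies with $A=4/(m\ell\beta_0)$, and
$$\eta\le AbNp^2(24+\log_2N)\le128\,\frac bm\,Nh_m\,(24+\log_2N).$$
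For small $c$, the resulting distance is at most $1/24$. $\square$

*Proof of Theorem 8.* Set
$$N=\Big\lfloor\min\Big\{T,\frac{c\,n_m(D)}{L(L+b/m)}\Big\}\Big\rfloor,\qquad T'=\min\Big\{T,\Big\lfloor\frac{2K(N+1)}3\Big\rfloor\Big\}.$$
Draw all centers independently from $\pi_-$. Some arm $i$ has $\mathbb EN_i(T')\le T'/K$. By Markov's inequality, the event $E=\{N_i(T')<3T'/(2K)\}$ has probability at least $1/3$.

Condition on the centers of the other arms. The policy then defines a streaming algorithm on the successive rewards of arm $i$, which simulates the other arms internally. Its state is the policy's state and the round at the next request for arm $i$, or a symbol indicating that round $T'$ has passed. This takes at most $b+L$ bits.

The event $E$ is determined by the state after $\lceil3T'/(2K)\rceil-1\le N$ rewards. Change the prior of $\mu_i$ to $\pi_+$. By Lemma 12, or trivially if no reward is read, $E$ still has probability at least $1/6$.

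Arm $i$ is now optimal, and all other gaps lie in $[D/2,D]$. On $E$, the other arms are pulled at least $T'/4$ times. The average regret is therefore at least $DT'/48$. Since $T'\ge\frac13\min\{T,K(N+1)\}$, some instance satisfies the claim. $\square$

## Appendix E. Proof of Theorem 9

The lower bound is Theorem 8 with $b=C_1mL$, maximized over $D$.

For the upper bound, use Cut-Sweep with the known module. For Gaussian scale mixtures, use the scale module instead. Apart from the memory of Cut, the policy stores $O(L)$ bits. Since $n_m\ge1$, we have $\Phi_m\ge2K$, so the failure event of Theorem 6 costs at most $\Phi_m$.

Arms with $\Delta_i\le2\Phi_m/T$ cost at most $2\Phi_m$ in total. For any other arm, each $D\in[\Delta_i/2,2]$ satisfies $DT>\Phi_m$. The definition of $\Phi_m$ then forces $KDn_m(D)\le\Phi_m$, so $\Delta_in_m(D)\le2\Phi_m/K$. Theorems 5 and 6 give $\Delta_iN_i(T)\le CL^4\Phi_m/K$. Summing over the arms completes the proof. $\square$

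## Appendix F. Proof of Theorem 10

Let $Z\sim f$. Both choices of $f$ satisfy
$$\mathbb P(|Z|\le1)\ge\tfrac12,\qquad\mathbb P(|Z|\ge x)\le\tfrac1x,\qquad H^2(f,f(\cdot-D))\le\tfrac{D^2}8 .$$
The last bound holds because their Fisher information is at most one.

*The benchmark.* Convexity gives $h(D)\le\varepsilon+D^2/8$. The interval $[-1/T,1/T]$ has mass at least $\varepsilon/2$ under $\rho$. After a shift by $10/T$, its mass is at most $\varepsilon^2+\varepsilon/18\le\varepsilon/9$. Hence $h(10/T)\ge\varepsilon/16$, and monotonicity extends this to all $D\ge10/T$. This proves the first claim.

*Parts (a) and (b).* Put $G=\max\{\sqrt T,(T/m)^{2/3}\}$. For $10/T\le D\le2$, we have $q(D)\ge cD$ and $n(D)\le16\sqrt T$. Proposition 4 gives
$$Dn_m(D)\le CD\min\{D^{-2},G\}\le C\sqrt G.$$
For smaller $D$ we have $DT\le10$. So $\Phi_m\le C\sqrt G$.

For the converse, we claim that
$$H^2(\rho^\ell,f)\le C\big(\ell^3+\min\{\varepsilon,\varepsilon^2/\ell\}\big).$$
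The bound with $\varepsilon$ follows from $\mathrm{TV}(\rho^\ell,f^\ell)\le\varepsilon$ and $H^2(f^\ell,f)\le C\ell^3$. It remains to treat $\ell\ge\varepsilon$.

- On $[-\ell,\ell]$ we have $f\ge c$ and $|\rho^\ell-f|\le C(\ell+\varepsilon/\ell)$. This region contributes at most $C(\ell^3+\varepsilon^2/\ell)$.
- Outside it, $|\sqrt{\rho(x)}-\sqrt{f(x)}|\le\varepsilon\sqrt{f(x)}+\sqrt{\varepsilon Tf(Tx)}$. This region contributes at most $2\varepsilon^2+2\varepsilon/(T\ell)\le4\varepsilon^2$.

The claim follows. By the triangle inequality,
$$h_m(D)\le C\big(D^2+\min\{\varepsilon,m\varepsilon^2/D\}\big).$$
At $D=G^{-1/2}$ this gives $n_m(D)\ge cG$. Since $G\le T$, we obtain $\Phi_m\ge c\sqrt G$, proving (a). This $D$ lies in $[T^{-1/3},T^{-1/4}]$, so Theorem 8 at the same $D$ proves (b).

*Part (c).* Fix the internal randomness and the rewards of arm 2. Then $N_1(t)$ is nondecreasing in the successive rewards of arm 1. To see this, compare two runs with ordered rewards. Whenever their pull counts agree, the run with larger rewards has an index at least as large for arm 1, and the same index for arm 2. It can therefore never fall behind.

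The noise equals $Z$ with probability $1-\varepsilon$ and $Z/T$ otherwise. Replacing $Z/T$ by $\pm|Z|$ gives variables $\zeta_-\le\xi\le\zeta_+$ with densities $(1\pm\varepsilon\operatorname{sign}x)f(x)$. Each is within Hellinger distance $\varepsilon/\sqrt2$ of $f$. With $\Delta=\varepsilon$, the laws of $\zeta_++\Delta$ and $\zeta_--\Delta$ are therefore within $3\varepsilon$. For $T'=\lfloor T/72\rfloor$, their $T'$-fold products are within $\frac12$ in total variation.

Let $\mathbb E_\pm$ refer to the instances $(\mu_1,\mu_2)=(\pm\Delta,0)$. Monotonicity and the last bound give
$$\mathbb E_+N_1(T')-\mathbb E_-N_1(T')\le T'/2.$$
The two regrets at time $T'$ sum to
$$\Delta\big(T'-\mathbb E_+N_1(T')+\mathbb E_-N_1(T')\big)\ge\Delta T'/2.$$
Regret is nondecreasing in time, so one of the two instances has $R_T\ge c\sqrt T$. $\square$
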